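# A SHARP GROWTH CONDITION FOR THE SOURCE TERM IN A BILATERAL OBSTACLE OPTIMAL CONTROL PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the bilateral obstacle optimal control problem of Wang, Huang and Wen on a bounded $C^{1,1}$ domain in $\mathbf R^N$. The controls $w$ are pairs of $W^{2,p}$ obstacles, the source is $f(u)-\tau(w)$, and the state inequality is tested whenever its source integral exists. Consider the $p$-Laplacian with $1<p<N$ and $p\ge 2N/(N+4)$, and let $f$ be continuous and nondecreasing. For $N>2p$, optimal controls exist for all $L^2$ targets and all strongly continuous $\tau$ if and only if $\min\{f(t),-f(-t)\}=O(t^{Np/(N-2p)-1})$ as $t\to+\infty$. For $N=2p$ the exact condition is exponential, and for $N<2p$ no condition is needed. We also show that, if $p=2$, $N\ge9$, $\tau=0$ and $f(t)=|t|^{s-2}t$ with $s>2N/(N-8)$, then a Baire-generic target has no optimal control.

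2020 *Mathematics Subject Classification*: 49J40, 49J20, 35J87.

*Key words and phrases*: Optimal control, Bilateral obstacle problem, Supercritical source term, Existence, Nonexistence, Baire category.

## 1. INTRODUCTION

Control problems in which the obstacle of a variational inequality serves as the control have been studied since the work of Adams et al. [1] (see, for example, [2-7, 9]). This paper asks how fast a nonlinear source term may grow before optimal controls cease to exist.

We consider the problem posed by Wang, Huang and Wen [9, Section 3]. Let $\Omega\subset\mathbf R^N$ be a bounded domain, which we take to be of class $C^{1,1}$, and let $1<p<N$. Put $X=W_0^{1,p}(\Omega)$, $W_1=W^{2,p}(\Omega)\cap X$ and

$$U=\{w=(\varphi,\psi)\in W_1\times W_1:\varphi\le\psi\},\qquad K(w)=\{v\in X:\varphi\le v\le\psi\}.$$

A state of the control $w$ is a solution $u\in K(w)$ of

$$\int_\Omega a(x,\nabla u)\cdot\nabla(v-u)\,dx+\langle\ell,v-u\rangle\ge\int_\Omega f(x,u)(v-u)\,dx,\qquad v\in K(w),\tag{1.1}$$

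with $\ell=\tau(w)$, where $\tau:U\to X^*$ is given. The solution set of (1.1) is denoted by $S(w,\ell)$ (see Definition 2.1). For a target $z\in L^2(\Omega)$, the problem is

$$\begin{aligned}&\min\ J_z(w,u)=\tfrac12\|u-z\|_2^2+R(w)\\&\text{subject to } w\in U\text{ and }u\in S(w,\tau(w)),\end{aligned}\tag{1.2}$$

where $R(w)=\frac1p(\|\Delta\varphi\|_p^p+\|\Delta\psi\|_p^p)$. If $(w,u)$ attains the minimum, then $w$ is called an optimal control.

Adams and Lenhart [2] introduced a source term into the problem of [1]. Bergounioux and Lenhart treated two obstacles [3] and a semilinear unilateral inequality [4]. Quasilinear bilateral problems were studied by Chen [5], by Chen and Ye [6] and, with a source term, by Ye et al. [7]. Building on Zhou et al. [8], Wang et al. [9, Theorem 3.1] admit any strongly continuous $\tau$ with values in a suitable Lebesgue space, and a source of order $b(x)|t|^{s-1}$ with

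$$s<p^*=\frac{Np}{N-p}.$$

To our knowledge, this is the widest growth range available for (1.2).

In the method of sub- and supersolutions, the growth of a nonlinearity matters only inside the order interval (see [10, 11]). For $N>2p$, this points to the larger exponent $p^{**}=Np/(N-2p)$. It does not settle what happens at $p^{**}$, where compactness is lost, or above it. Moreover, a control with $\varphi=\psi$ has a state for every $f$, so a counterexample cannot rely on the admissible set being empty.

For a continuous nondecreasing function $f=f(t)$, put $m_f(t)=\min\{f(t),-f(-t)\}$ and $p'=p/(p-1)$. Consider the following condition, which is void when $N<2p$:

$$\text{there is }C>0\text{ such that, for all }t\ge1,\qquad m_f(t)\le\begin{cases}Ct^{p^{**}-1},&N>2p,\\ \exp(Ct^{p'}),&N=2p.\end{cases}\tag{G}$$

In Section 2 we prove an existence theorem for monotone operators, which shows in particular that (G) is sufficient. In Section 3 we take the $p$-Laplacian with $p\ge2N/(N+4)$. For *every* continuous nondecreasing $f$ violating (G), we construct a target and a strongly continuous $\tau$ for which no optimal control exists. Thus either tail of $f$ may grow arbitrarily fast. Existence can fail only when both tails are large at the same heights, which allows the state to oscillate rapidly between the obstacles.

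The mapping $\tau$ in Section 3 is nonlinear and is built for the purpose. Section 4 shows that nonexistence also occurs for $\tau=0$. For the Laplacian in dimension $N\ge9$ and $f(t)=|t|^{s-2}t$ with $s>2N/(N-8)$, it holds for a residual set of targets. We do not determine the exact threshold in the special case $\tau=0$ (see Remark 4.2).

## 2. EXISTENCE RESULTS FOR SOURCE TERMS OF SUPERCRITICAL GROWTH

Throughout the paper, $\Omega$ and $p$ are as in Section 1, and $X$ is normed by $\|\nabla\cdot\|_p$. Pointwise relations between measurable functions hold almost everywhere, and $1_A$ is the indicator function of $A$. We use three standard facts without comment:

- the lattice operations are continuous on $X$;
- a function in $W^{1,p}(\Omega)$ whose modulus is dominated by an element of $X$ belongs to $X$;
- the gradients of two Sobolev functions agree almost everywhere on the set where the functions agree.

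We impose the following assumptions.

$(H_1)$ $a:\Omega\times\mathbf R^N\to\mathbf R^N$ is a Carathéodory function, monotone in its second variable, with $a(x,\xi)\cdot\xi\ge c_1|\xi|^p$ and $|a(x,\xi)|\le c_2(1+|\xi|^{p-1})$ for some $c_1,c_2>0$.

$(H_2)$ $f:\Omega\times\mathbf R\to\mathbf R$ is a Carathéodory function, and $f_k=\sup_{|t|\le k}|f(\cdot,t)|\in L^1(\Omega)$ for every $k>0$.

$(H_3)$ $\tau:U\to X^*$ is strongly continuous, that is, $w_n\rightharpoonup w$ in $W_1\times W_1$ implies $\tau(w_n)\to\tau(w)$.

**Definition 2.1.** For $w\in U$ and $\ell\in X^*$, the set $S(w,\ell)$ consists of all $u\in K(w)$ such that (1.1) holds for every $v\in K(w)$ with $f(\cdot,u)(v-u)\in L^1(\Omega)$.

**Definition 2.2.** A control $w=(\varphi,\psi)$ is called *tame* if there are $v_0\in K(w)$ and $0\le\gamma\in L^1(\Omega)$ such that

$$f(x,t)(t-v_0(x))\le\gamma(x)\quad\text{for a.e. }x\text{ and all }t\in[\varphi(x),\psi(x)].$$

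**Remark 2.1.** Bounded controls are tame by $(H_2)$. The integrability requirement in Definition 2.1 is automatic for bounded controls. It is also automatic when $N>2p$ and $|f(x,t)|\le C(1+|t|^{p^{**}-1})$. In these cases $S(w,\ell)$ is the usual solution set.

**Lemma 2.1.** ([12, Lemma 9.17], [13, Chapters 4, 6 and 8]).

(i) *On $W_1$, the norm $\|\Delta\cdot\|_p$ is equivalent to the $W^{2,p}$ norm. Hence a sequence $w_n\in U$ with $R(w_n)$ bounded has a subsequence converging weakly in $W_1\times W_1$ and strongly in $X\times X$ to some $w\in U$, and $R(w)\le\liminf R(w_n)$ along it.*

(ii) *Let $v\in W^{2,p}(\Omega)$. If $N<2p$, then $v$ is bounded. If $N>2p$, then $v\in L^{p^{**}}(\Omega)$. If $N=2p$, then $\exp(C|v|^{p'})\in L^1(\Omega)$ for every $C>0$.*

The last assertion is Trudinger's embedding combined with the density of bounded functions in $W^{2,p}(\Omega)$.

**Lemma 2.2.** (Minty's lemma, see [14]). *Let $Y$ be a reflexive Banach space and let $A:Y\to Y^*$ be monotone and continuous. If $y_n\rightharpoonup y$, $Ay_n\rightharpoonup\sigma$ and $\limsup\langle Ay_n,y_n-y\rangle\le0$, then $\sigma=Ay$ and $\langle Ay_n,y_n\rangle\to\langle Ay,y\rangle$.*

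The next lemma requires no bound on the states in $X$, and tameness is needed only for the limit control. The use of level set cutoffs is borrowed from the theory of equations with $L^1$ data [15]. Here they are applied to a common majorant of the obstacles.

**Lemma 2.3.** *Assume $(H_1)$ and $(H_2)$. Let $w_n,w=(\varphi,\psi)\in U$, $w_n\to w$ in $X\times X$, $\ell_n\to\ell$ in $X^*$ and $u_n\in S(w_n,\ell_n)$. Then a subsequence of $u_n$ converges a.e. and in $L^p(\Omega)$ to a function $u$ with $\varphi\le u\le\psi$.*

*Moreover, let $\zeta\in C^\infty(\overline\Omega)$ satisfy $0\le\zeta\le1$ and $\varphi=\psi=0$ on $\{0<\zeta<1\}$; the choice $\zeta\equiv1$ is allowed. If $\zeta w$ is tame, then $\zeta u\in S(\zeta w,\ell)$.*

*Proof.* Write $w_n=(\varphi_n,\psi_n)$. After passing to a subsequence, the series

$$h=|\varphi|+|\psi|+\sum_n(|\varphi_n-\varphi|+|\psi_n-\psi|)$$

converges in $X$. Then $w_n\to w$ a.e., and all elements of $K(w_n)$ and $K(w)$ are bounded in modulus by $h$. For $k\in\mathbf N$, put

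$$\theta_k=\min\{1,(2-h/k)^+\},\qquad\eta=\zeta\theta_k,\qquad G_k=\{h<2k\}.$$

Both $\eta$ and $\nabla\eta$ vanish outside $G_k$, and

$$h|\nabla\theta_k|\le2|\nabla h|1_{\{k<h<2k\}},\qquad h|\nabla\eta|\le h_1:=2|\nabla h|+h|\nabla\zeta|\in L^p(\Omega).\tag{2.1}$$

In particular, $\theta_k^py\to y$ in $X$ as $k\to\infty$ whenever $y\in X$ and $|y|\le2h$.

Fix $v\in K(w)$ and let $v_n=\min\{\max\{v,\varphi_n\},\psi_n\}$. Then $v_n\in K(w_n)$, and $v_n\to v$ in $X$ and a.e. The function $u_n+\eta^p(v_n-u_n)$ belongs to $K(w_n)$, and

$$|\eta^pf(x,u_n)(u_n-v_n)|\le4kf_{2k}.\tag{2.2}$$

It is therefore an admissible test function. With $a_n=a(\cdot,\nabla u_n)$, we get

$$\int a_n\cdot\nabla\big(\eta^p(u_n-v_n)\big)+\langle\ell_n,\eta^p(u_n-v_n)\rangle\le\int\eta^pf(x,u_n)(u_n-v_n).\tag{2.3}$$

Here

$$\nabla\big(\eta^p(u_n-v_n)\big)=\eta^p\nabla u_n+\eta^{p-1}b_n,\qquad b_n=-\eta\nabla v_n+p(u_n-v_n)\nabla\eta,$$

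and $|b_n|\le|\nabla v_n|+2ph_1$. By $(H_1)$ and Young's inequality,

$$\frac{c_1}2\int\eta^p|\nabla u_n|^p\le C+\int\eta^pf(x,u_n)(u_n-v_n),\tag{2.4}$$

with $C$ independent of $n$ and $k$.

First take $\zeta\equiv1$. By (2.1), (2.2) and (2.4), the sequence $\theta_ku_n$ is bounded in $X$ for each $k$. A diagonal argument gives a subsequence such that $u_n\to u$ a.e. and $\theta_ku_n\rightharpoonup\theta_ku$ in $X$ for all $k$. Since $|u_n|\le h$, we also have $u_n\to u$ in $L^p$. Define $\nabla u=\nabla(\theta_{2k}u)$ on $G_k$. These definitions are consistent, and $\nabla u_n\rightharpoonup\nabla u$ in $L^p(G_k)$.

Now return to a general $\zeta$ and fix $k$. We have $b_n\to-\eta\nabla v+p(u-v)\nabla\eta$ in $L^p$ and $\eta^p(u_n-v_n)\rightharpoonup\eta^p(u-v)$ in $X$. The right side of (2.3) converges by (2.2), and $a_n$ is bounded in $L^{p'}(G_k)$. The particular function $v=\varphi+\theta_{2k}(u-\varphi)\in K(w)$ equals $u$ on $G_k$. For this choice, (2.3) gives

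$$\limsup_{n\to\infty}\int_{G_k}\eta^pa_n\cdot(\nabla u_n-\nabla u)\le0.$$

Apply Lemma 2.2 to $\xi\mapsto\eta^pa(\cdot,\xi)$ on $L^p(G_k;\mathbf R^N)$. Every weak cluster point of $a_n$ equals $a(\cdot,\nabla u)$ on $\{\eta>0\}$, and $\int\eta^pa_n\cdot\nabla u_n\to\int\eta^pa(x,\nabla u)\cdot\nabla u$. We may therefore pass to the limit in (2.3) for an arbitrary $v\in K(w)$:

$$\int a(x,\nabla u)\cdot\nabla\big(\eta^p(u-v)\big)+\langle\ell,\eta^p(u-v)\rangle\le\int\eta^pf(x,u)(u-v).\tag{2.5}$$

If $v'\in K(\zeta w)$, then $v=v'+(1-\zeta)\varphi$ belongs to $K(w)$ and

$$\eta^p(u-v)=\theta_k^p(\zeta u-v'),\tag{2.6}$$

where both sides vanish on $\{\zeta<1\}$. Take for $v'$ the function $v_0$ given by the tameness of $\zeta w$. Letting $n\to\infty$ in (2.4), we find

$$\frac{c_1}2\int\eta^p|\nabla u|^p\le C+\|\gamma\|_1\quad\text{for all }k.$$

By (2.1), $\zeta\theta_ku$ is bounded in $X$ as $k\to\infty$. Hence $\zeta u\in K(\zeta w)$.

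Finally, let $v'\in K(\zeta w)$ satisfy $f(\cdot,\zeta u)(v'-\zeta u)\in L^1(\Omega)$. Insert (2.6) into (2.5) and let $k\to\infty$. This gives (1.1) for $\zeta u$ and $v'$. ■

**Theorem 2.1.** *Assume $(H_1)$–$(H_3)$, and suppose that every $w\in U$ is tame. Then problem (1.2) has an optimal control for every $z\in L^2(\Omega)$.*

*Proof.* The pair $w=0$, $u=0$ is admissible and has finite cost. Let $(w_n,u_n)$ be a minimizing sequence. By Lemma 2.1 and $(H_3)$, we may assume that $w_n\rightharpoonup w$ in $W_1\times W_1$, $w_n\to w$ in $X\times X$ and $\tau(w_n)\to\tau(w)$. By Lemma 2.3 with $\zeta\equiv1$, we may also assume that $u_n\to u\in S(w,\tau(w))$ a.e. Fatou's lemma and Lemma 2.1 give $J_z(w,u)\le\liminf J_z(w_n,u_n)$. ■

**Corollary 2.1.** *Assume $(H_1)$–$(H_3)$. Problem (1.2) has an optimal control for every $z\in L^2(\Omega)$ in each of the following cases:*

(i) *$N<2p$;*

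(ii) *$N>2p$ and $f(x,t)\operatorname{sign}t\le b(x)(1+|t|^{s-1})$, where $1<s\le p^{**}$ and $0\le b\in L^{p^{**}/(p^{**}-s)}(\Omega)$, with $b\in L^\infty(\Omega)$ when $s=p^{**}$;*

(iii) *$N=2p$ and $f(x,t)\operatorname{sign}t\le b(x)\exp(C|t|^{p'})$, where $C>0$ and $0\le b\in L^r(\Omega)$ for some $r>1$;*

(iv) *$f$ is bounded from below, or bounded from above;*

(v) *$f=f(t)$ is continuous and nondecreasing and satisfies* (G).

*Proof.* We check that each $w=(\varphi,\psi)\in U$ is tame. In case (i), $w$ is bounded.

In cases (ii) and (iii), take $v_0=\varphi^+-\psi^-$, the point of $[\varphi,\psi]$ nearest to zero. For $t\in[\varphi,\psi]$, the number $t-v_0$ lies between $0$ and $t$. Lemma 2.1(ii) and Hölder's inequality then provide $\gamma$. In case (iv), take $v_0=\psi$ or $v_0=\varphi$, respectively.

In case (v) we may assume $f(0)=0$, since adding a constant to $f$ affects neither (G) nor tameness. Then $m_f$ is nonnegative and nondecreasing on $[0,\infty)$. Put

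$$A=\{t>0:f(t)\le-f(-t)\},\qquad\lambda(t)=t^{-1}|A\cap(t,2t)|\quad(t\ge1).$$

The function $\lambda$ is Lipschitz, $0\le\lambda\le1$ and $|\lambda'(t)|\le3/t$. If $\lambda(t)>0$, there is $t'\in A\cap(t,2t)$, and so $f(t)\le f(t')=m_f(t')\le m_f(2t)$. In the same way, $\lambda(t)<1$ implies $-f(-t)\le m_f(2t)$.

Let $h=1+|\varphi|+|\psi|$ and $v_0=\lambda(h)\varphi+(1-\lambda(h))\psi$. The bound on $\lambda'$ shows that $v_0\in K(w)$. For $t\in[\varphi,\psi]$,

$$f(t)(t-v_0)=\lambda(h)f(t)(t-\varphi)+(1-\lambda(h))(-f(t))(\psi-t)\le h\,m_f(2h).$$

The right side is integrable by (G) and Lemma 2.1(ii). ■

**Remark 2.2.** On $C^{1,1}$ domains, Corollary 2.1 goes beyond Theorem 3.1 of [9] in three respects. The range $s<p^*$ becomes $s\le p^{**}$, endpoint included. Absorption terms may have any growth. Sources of one sign, such as $e^u$, may also have any growth. The theorem in [9] is stated for Lipschitz domains; we assume more regularity in order to have Lemma 2.1(i).

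## 3. THE NECESSITY OF THE GROWTH CONDITION

In this section $a(x,\xi)=|\xi|^{p-2}\xi$, and $f=f(t)$ is continuous and nondecreasing. We write $\Delta_pu=\operatorname{div}(|\nabla u|^{p-2}\nabla u)$ and $F(t)=\int_0^tf$. If $f(0)=0$, then $F$ is convex and $0\le F(t)\le tf(t)$. For the rest of the paper, fix a smooth $\chi:\mathbf R\to[0,1]$ with $\chi=1$ on $(-\infty,0]$ and $\chi=0$ on $[1,\infty)$.

We first construct a rapidly oscillating state between slowly varying obstacles. Put $\kappa=\frac12\,6^{-(N-1)p'}$.

**Lemma 3.1.** *There are $c,C,C_0>0$, depending only on $N$ and $p$, with the following property. Suppose that $f(0)=0$, $0\le t_1<t_0\le M$, $r>0$, $L\ge1$ and*

$$E:=F(t_0)\le F(-M),\qquad F(t_1)\le\kappa E,\qquad Er^p\ge C_0M^p.$$

*Then each closed ball of radius $6re^{2L}$ in $\Omega$ contains the supports of a smooth control $w\in U$ and a state $u\in S(w,0)\cap C^1(\overline\Omega)$ such that $\|\nabla u\|_p^p\ge cEr^N$ and*

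$$R(w)\le C(t_0-t_1)^pr^{N-2p}+CM^pL^{-p}\int_{6r}^{6re^{2L}}\rho^{N-2p-1}d\rho.\tag{3.1}$$

*Proof.* Centre the ball at the origin, and write $\rho=|x|$ and $d=t_0-t_1$.

*Step 1. A radial solution.* By Peano's theorem, the system

$$y'=|q|^{p'-2}q,\qquad(\rho^{N-1}q)'=-\rho^{N-1}f(y),\qquad y(r)=t_0,\quad q(r)=0$$

has a local solution. The function $H=|y'|^p/p'+F(y)$ satisfies $H'=-(N-1)|y'|^p/\rho$. Hence $-(N-1)p'H/\rho\le H'\le0$. Together with the convexity of $F$, this gives

$$2\kappa E\le H\le E,\qquad-M\le y\le t_0\tag{3.2}$$

as long as $r\le\rho\le6r$. In particular, the solution extends to $[r,6r]$.

Since $yf(y)\ge F(y)$, we have

$$(\rho^{N-1}qy)'=\rho^{N-1}(|y'|^p-yf(y))\le\rho^{N-1}(2|y'|^p-H).$$

Also $|qy|\le M(p'E)^{1/p'}\le CC_0^{-1/p}Er$. Integrating and taking $C_0$ large, we obtain

$$\int_I|y'|^pd\rho\ge cEr\quad\text{for every interval }I\subset[r,6r]\text{ of length }r/3,\tag{3.3}$$

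where $c$ does not change if $C_0$ is increased.

We claim that $y$ takes both positive and negative values on every interval of length $r$ in $[r,6r]$. If not, $\rho^{N-1}q$ is monotone on such an interval. By the mean value theorem, each of its outer thirds contains a point with $|y'|\le6M/r$. Monotonicity then gives $|y'|^p\le CM^pr^{-p}\le CE/C_0$ on the middle third. This contradicts (3.3) for large $C_0$.

*Step 2. A tangent upper barrier.* Choose $\rho_1\in[3r,4r]$ and $\rho_2\in[5r,6r]$ at which $y<0$. The maximum of $y$ on $[\rho_1,\rho_2]$ is positive, so it is attained at an interior point $\rho_*$. By (3.2), $F(y(\rho_*))\ge2\kappa E$. Thus $y(\rho_*)=t_1+\theta d$ with $0<\theta\le1$. Convexity gives $2\kappa E\le\kappa E+\theta E$, so that $\theta\ge\kappa$.

Fix $k=k(N,p)>0$ with $\kappa3^k>2^k$ and $(k+1)(p-1)\ge N-1$. Then $(k+2)p>N$. Put

$$\alpha=\max_{r\le\rho\le\rho_2}\rho^k(y(\rho)-t_1),\qquad g(\rho)=t_1+\alpha\rho^{-k}.$$

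We have $(2r)^kd<\kappa(3r)^kd\le\alpha\le(6r)^kd$. Hence the maximum is attained at some $\bar\rho\in(2r,\rho_2)$. It follows that

$$g\ge y\ \text{ on }[r,\bar\rho],\qquad g(\bar\rho)=y(\bar\rho),\qquad g'(\bar\rho)=y'(\bar\rho).$$

The choice of $k$ also ensures that $\Delta_pg\ge0$ away from the origin.

*Step 3. The obstacles.* Let

$$\Psi=\chi(\rho/r-1)t_0+\big(1-\chi(\rho/r-1)\big)g.$$

Then $\Psi=t_0$ for $\rho\le r$, $\Psi=g$ for $\rho\ge2r$, and $\Psi\ge y$ on $[r,\bar\rho]$. Also $0\le\Psi\le C_1M$ with $C_1=1+6^k$. Define

$$\zeta_1=\chi\Big(\frac1L\log\frac\rho{6r}\Big),\qquad\zeta_2=\chi\Big(\frac1L\log\frac\rho{6r}-1\Big),$$

$$\psi=\zeta_2\Psi,\qquad\varphi=\psi-(C_1+1)M\zeta_1.$$

Let $u=y(\rho)$ for $r<\rho<\bar\rho$ and $u=\psi$ elsewhere. Then $u\in C^1(\overline\Omega)$ and $\varphi\le u\le\psi$.

Let $B'$ be the ball $\{\rho<6re^L\}$. On $\overline{B'}$ we have $\zeta_2=1$, and the field $|\nabla u|^{p-2}\nabla u$ is Lipschitz. The function $\Delta_pu+f(u)$ vanishes for $r<\rho<\bar\rho$. On the rest of $B'$ it is nonnegative, and there $u=\psi$. Outside $B'$ we have $\varphi=\psi$. Thus every $v\in K(w)$ satisfies $v-u\in W_0^{1,p}(B')$, and

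$$\int_\Omega\big(|\nabla u|^{p-2}\nabla u\cdot\nabla(v-u)-f(u)(v-u)\big)=-\int_{B'}(\Delta_pu+f(u))(v-u)\ge0.$$

So $u\in S(w,0)$. The lower bound for $\|\nabla u\|_p^p$ follows from (3.3) with $I\subset[r,2r]$.

Finally, $|D^j(\Psi-t_1)|\le Cd\,r^k\rho^{-k-j}$ for $\rho\ge r$ and $j=0,1,2$. For $j=1,2$, the derivatives $D^j\zeta_i$ are supported in $\{6r\le\rho\le6re^{2L}\}$ and bounded by $CL^{-1}\rho^{-j}$. Writing $\psi=t_1\zeta_2+\zeta_2(\Psi-t_1)$ and using $(k+2)p>N$, we obtain (3.1). ■

**Lemma 3.2.** *Suppose that $f(0)=0$ and that* (G) *fails. For every open ball $B\subset\Omega$ and every $\varepsilon>0$, there are a smooth $w\in U$ and $u\in S(w,0)\cap C^1(\overline\Omega)$, both compactly supported in $B$, such that $R(w)\le\varepsilon$ and $\|\nabla u\|_p^p\ge c$. Here $c$ is the constant of Lemma 3.1.*

*Proof.* Put $\Phi(M)=\min\{F(M),F(-M)\}$, so that $\Phi(2t)\ge t\,m_f(t)$. We apply Lemma 3.1 with $r=E^{-1/N}$.

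Let $N>2p$. There is a sequence $M\to\infty$ along which $\Phi(M)/M^{p^{**}}\to\infty$. Choose $t_0\in(0,M]$ with $E=F(t_0)=\Phi(M)$, and take $t_1=0$ and $L=1$. Then $r\to0$ and $Er^p/M^p\to\infty$. By (3.1),

$$R(w)\le CM^pr^{N-2p}=C(M^{p^{**}}/E)^{(N-2p)/N}\to0.$$

Let $N=2p$, and put $\Lambda=\log\Phi(M)$. There is a sequence $M\to\infty$ along which $\Lambda/M^{p'}\to\infty$. Let $n=\lfloor\Lambda/(2|\log\kappa|)\rfloor$, and define $s_j\in(0,M]$ by $F(s_j)=\kappa^j\Phi(M)$ for $0\le j\le n$. For some $j<n$ we have $s_j-s_{j+1}\le M/n$. Take $t_0=s_j$, $t_1=s_{j+1}$ and $L=\frac14\log(1/r)$. Then $E\ge e^{\Lambda/2}$, and therefore

$$L\ge\frac\Lambda{8N},\qquad\frac{Er^p}{M^p}\ge\frac{e^{\Lambda/4}}{M^p}\to\infty,\qquad6re^{2L}=6\sqrt r\to0.$$

By (3.1),

$$R(w)\le C(M/n)^p+CM^pL^{1-p}\le C(M^{p'}/\Lambda)^{p-1}\to0.\qquad■$$

The restriction $p\ge2N/(N+4)$ below means that $W_1\subset L^2(\Omega)$. It makes $J_z(w,u)$ finite for all $w\in U$ and $u\in K(w)$, as the abstract framework of [9] requires.

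**Theorem 3.1.** *Let $\Omega$ be a bounded $C^{1,1}$ domain, $1<p<N$, $p\ge2N/(N+4)$ and $a(x,\xi)=|\xi|^{p-2}\xi$. For a continuous nondecreasing $f:\mathbf R\to\mathbf R$, the following are equivalent:*

(i) *$f$ satisfies* (G);

(ii) *problem (1.2) has an optimal control for every $z\in L^2(\Omega)$ and every strongly continuous $\tau:U\to X^*$;*

(iii) *problem (1.2) has an optimal control for every $z\in L^2(\Omega)$ and every strongly continuous $\tau:U\to C(\overline\Omega)$ with relatively compact range.*

*Proof.* Corollary 2.1 shows that (i) implies (ii), and (ii) clearly implies (iii). Suppose that (G) fails. We construct data violating (iii). Subtracting the same constant from $f$ and $\ell$ does not change (1.1), so we may assume $f(0)=0$.

Fix open balls $D_0,D_1,D_2$ with disjoint closures in $\Omega$. The ball $D_0$ will carry a limit of states that has infinite energy. The other two balls will force minimizing sequences towards it.

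*Step 1. A limit of infinite energy.* Apply Lemma 3.2 in a sequence of disjoint balls in $D_0$. We obtain controls $w_j$ and states $u_j\in S(w_j,0)$ with $R(w_j)\le2^{-j}$ and $\|\nabla u_j\|_p^p\ge c$. The series $w_*=\sum w_j$ converges in $W_1\times W_1$. The function $u_*=\sum u_j$ lies between the components of $w_*$, so its series converges in $L^2(\Omega)$. However,

$$\text{no element of }X\text{ coincides with }u_*\text{ on }D_0.\tag{3.4}$$

For $i=1,2$, choose $e_i\in C_c^\infty(D_i)$ with $0\le e_i\le1$ and $e_i=1$ on an open cube $Q_i$. Put

$$w^i=(-e_i,e_i),\qquad\bar w=w_*+w^1+w^2.$$

*Step 2. The target.* Choose a nonzero $\omega\in C_c^1((0,1)^N)$ with $0\le\omega\le1$ such that $|\nabla\omega|^{p-2}\nabla\omega$ is smooth. For instance, take a small multiple of $\int_{|x-x_c|}^\infty Y^{1/(p-1)}$, where $x_c$ is the centre of the cube and $0\le Y\in C_c^\infty(0,\frac12)$ is nonzero.

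Let $y_1$ be the copy of $\omega$ in $Q_1$ obtained by translating and dilating the variable. Divide $Q_2$ into $n^N$ equal cubes, and let $y_2$ be the sum of the copies of $\omega$ in them. Put $P=y_2-(\int\omega)1_{Q_2}$. Then

$$\int Py_2=\|P\|_2^2=\delta>0,$$

where $\delta$ is independent of $n$. Moreover, $P\to0$ weakly star in $L^\infty(\Omega)$ as $n\to\infty$.

Write $T(y)=\Delta_py+f(y)$. The map $\lambda\mapsto T(\lambda y_i)$ is continuous from $[0,1]$ into $C(\overline\Omega)$, its values are supported in $Q_i$, and

$$\lambda y_i\in S(w^i,T(\lambda y_i)),\qquad0\le\lambda\le1.\tag{3.5}$$

Fix $\beta>0$ with $R(\bar w)+\frac12|Q_2|-\beta\delta\le-1$. By Lemmas 2.1 and 2.3, the set

$$\Sigma=\bigcup\big\{S(w,T(y_1)):w\in U,\ R(w)\le\tfrac12\beta^2\delta\big\}$$

is relatively compact in $L^p(\Omega)$. It does not depend on $n$. We can therefore fix $n$ so that $\beta|\int Pu|<1$ for all $u\in\Sigma$. Set

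$$z=u_*+\beta P.$$

Since $w^2$ is tame, Lemma 2.3 shows that

$$d_0=\min\big\{\tfrac12\|u-\beta P\|_2^2:\ 0\le\lambda\le1,\ u\in S(w^2,T(\lambda y_2))\big\}$$

is attained, say at $(\lambda_0,\hat u)$. Put $m_0=R(\bar w)+d_0$. Comparison with $\lambda=1$, $u=y_2$ gives

$$m_0\le\tfrac12\beta^2\delta-1.\tag{3.6}$$

*Step 3. A path of forcing terms.* For $0\le t\le1$, put

$$\ell_t=T(ty_1)+T\big(\lambda_0\min\{1,2-2t\}\,y_2\big).$$

Let $\mathcal C$ be the set of $(w,t)\in U\times[0,1]$ such that $J_z(w,u)\le m_0$ for some $u\in S(w,\ell_t)$. We claim that:

(a) $(w,1)\notin\mathcal C$ for all $w\in U$;

(b) if $(w_k',t_k)\in\mathcal C$ and $w_k'\to\bar w$ in $X\times X$, then $t_k\to0$;

(c) $(\bar w,0)\notin\mathcal C$.

For (a), note that $\ell_1=T(y_1)$. If $u\in S(w,\ell_1)$ and $J_z(w,u)\le m_0$, then $u\in\Sigma$ by (3.6). Since $Pu_*=0$, we get

$$J_z(w,u)\ge\tfrac12\beta^2\delta-\beta\int Pu>\tfrac12\beta^2\delta-1,$$

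contrary to (3.6).

For (b), it suffices to consider a subsequence with $t_k\to t$. Take $u_k'\in S(w_k',\ell_{t_k})$ with $J_z(w_k',u_k')\le m_0$. By Lemma 2.3, we may assume $u_k'\to u$ a.e. The same lemma, with $\zeta\in C_c^\infty(D_i)$ equal to one on the support of $e_i$, gives $u1_{D_i}\in S(w^i,\ell_t)$ for $i=1,2$. By lower semicontinuity and the definition of $d_0$,

$$m_0\ge R(\bar w)+\tfrac12\|u-z\|_2^2\ge R(\bar w)+\tfrac12\int_{D_0}|u-u_*|^2+\tfrac12\int_{D_1}u^2+d_0.$$

Consequently,

$$u=u_*\text{ on }D_0,\qquad u=0\text{ on }D_1.\tag{3.7}$$

Thus $0\in S(w^1,T(ty_1))$, which forces $T(ty_1)=0$ on $Q_1$. Integration gives $\int f(ty_1)=0$. As $f(ty_1)\ge0$, it follows that $f(ty_1)=0$ and $\Delta_p(ty_1)=0$. Since $y_1$ is nonzero and compactly supported, $t=0$.

For (c), apply the same argument to a constant sequence. It yields a state $u\in X$ satisfying (3.7), contrary to (3.4).

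*Step 4. The mapping $\tau$.* For $\varepsilon>0$, put

$$\mu_0(\varepsilon)=\sup\{t:(w,t)\in\mathcal C,\ \|w-\bar w\|_{X\times X}\le\varepsilon\},$$

with $\sup\emptyset=0$. This function is nondecreasing, and $\mu_0(0+)=0$ by (b). Define

$$\mu(\varepsilon)=\varepsilon+\frac1\varepsilon\int_\varepsilon^{2\varepsilon}\mu_0,\qquad\mu(0)=0.$$

Then $\mu$ is continuous on $[0,\infty)$ and $\mu>\mu_0$ on $(0,\infty)$. Set

$$t(w)=\min\{1,\mu(\|w-\bar w\|_{X\times X})\},\qquad\tau(w)=\ell_{t(w)}.$$

Since $W_1$ is compactly embedded in $X$, the mapping $\tau:U\to C(\overline\Omega)$ is strongly continuous. Its range lies in the compact set $\{\ell_t:0\le t\le1\}$. By (a), (c) and $\mu>\mu_0$, we have $(w,t(w))\notin\mathcal C$ for every $w\in U$. Hence every admissible pair of (1.2) has cost strictly greater than $m_0$.

On the other hand, let

$$w^{(k)}=\sum_{j\le k}w_j+w^1+w^2,\qquad u^{(k)}=\sum_{j\le k}u_j+t(w^{(k)})y_1+\hat u.$$

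Then $w^{(k)}\to\bar w$ in $W_1\times W_1$, so $t(w^{(k)})\to0$. The summands of $w^{(k)}$ have disjoint compact supports, so (1.1) splits into the corresponding separate inequalities. By (3.5) and the choice of $\hat u$, the pair $(w^{(k)},u^{(k)})$ is admissible once $t(w^{(k)})\le\frac12$. Its cost tends to $R(\bar w)+d_0=m_0$. Thus the infimum in (1.2) equals $m_0$ and is not attained. ■

The following special case is immediate.

**Corollary 3.1.** *In the setting of Theorem 3.1, let $N>2p$ and $f(t)=(t^+)^{s_1-1}-(t^-)^{s_2-1}$ with $s_1,s_2>1$. Optimal controls exist for all $z\in L^2(\Omega)$ and all strongly continuous $\tau$ if and only if $\min\{s_1,s_2\}\le p^{**}$. For $f(t)=|t|^{s-2}t$, the exact range is $s\le Np/(N-2p)$.*

**Remark 3.1.** (i) The mapping $\tau$ constructed above is strongly continuous into every Lebesgue space, so it satisfies the hypothesis of [9, Theorem 3.1].

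(ii) The minimizing sequence consists of smooth obstacles and bounded states. The counterexample therefore persists under any more restrictive notion of state that retains the usual solutions for bounded obstacles.

(iii) If the cost may contain reference obstacles and $f(0)=0$, Step 1 alone gives a counterexample with $\tau=0$. Indeed, $\frac12\|u-u_*\|_2^2+R(w-w_*)$ has infimum zero over the pairs with $u\in S(w,0)$, and by (3.4) it has no minimizer.

## 4. A GENERIC NONEXISTENCE RESULT FOR $\tau=0$

In this section $p=2$, $a(x,\xi)=\xi$ and $\tau=0$, and $f=f(t)$ is odd, continuous and nondecreasing. We keep the notation $F$ and $\chi$ of Section 3.

The plan is to insert a rapid oscillation into an arbitrary admissible pair at small cost. The obstacles of that pair may be unbounded in every ball. We therefore work on a sublevel set of a majorant of the obstacles, using Maz'ya's truncation inequality (see [16, Section 3.3]).

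**Lemma 4.1.** *If $0\le h\in H^2(\mathbf R^N)$ has compact support, then*

$$\int_{\{h>0\}}|\nabla h|^4h^{-2}\le C(N)\|D^2h\|_2^2.$$

*Consequently, $\theta(h)\in H^2_{\rm loc}\cap W^{1,4}_{\rm loc}$ for every $\theta\in C^\infty(\mathbf R)$ that is constant near $+\infty$.*

*Proof.* For smooth $h$ and $\varepsilon>0$, integration by parts gives

$$\int\frac{(\partial_ih)^4}{(h+\varepsilon)^2}=3\int\frac{(\partial_ih)^2\,\partial_i^2h}{h+\varepsilon}.$$

By the Cauchy–Schwarz inequality, the left side is at most $9\|\partial_i^2h\|_2^2$. Mollification and Fatou's lemma give the general case. The last assertion follows from the chain rule. ■

**Lemma 4.2.** *Let $w=(\varphi,\psi)\in U$ and $u\in S(w,0)$, and let $D$ be an open ball with $\overline D\subset\Omega$. There is a compactly supported $0\le h\in H^2(\mathbf R^N)$ such that*

$$\theta(h)u,\ \theta(h)\varphi,\ \theta(h)\psi\in H^2_{\rm loc}(D)\cap L^\infty(D)$$

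*for every $\theta\in C^\infty(\mathbf R)$ that vanishes near $+\infty$.*

*Proof.* Let $h_0\in W_1$ solve $-\Delta h_0=|\Delta\varphi|+|\Delta\psi|$. By the maximum principle, $h_0\ge|\varphi|+|\psi|$. Obtain $h$ by multiplying $h_0$ by a nonnegative function in $C_c^\infty(\Omega)$ that equals one on $D$. Suppose that $\theta=0$ on $[k,\infty)$, where $k>0$, and put

$$G=D\cap\{h<k\},\qquad V=\{\phi\in X:\phi=0\text{ outside }G\},$$

$$g=f(k)+|\Delta\varphi|+|\Delta\psi|\in L^2(\Omega).$$

Let $y$ be one of $u,\varphi,\psi$, so that $|y|\le k$ on $G$. We first prove an inequality of Lewy–Stampacchia type [17]:

$$\Big|\int\nabla y\cdot\nabla\phi\Big|\le\int g|\phi|,\qquad\phi\in V.\tag{4.1}$$

Only the case $y=u$, $\phi\ge0$ needs proof. Put $\phi_\varepsilon=\min\{\phi,(\psi-u)/\varepsilon\}$. Then $u+\varepsilon\phi_\varepsilon$ is an admissible test function, and

$$\nabla(u-\psi)\cdot\nabla(\phi-\phi_\varepsilon)\ge-\tfrac\varepsilon4|\nabla\phi|^2.$$

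Hence

$$\int\nabla u\cdot\nabla\phi\ge\int f(u)\phi_\varepsilon-\int(\phi-\phi_\varepsilon)\Delta\psi-\frac\varepsilon4\|\nabla\phi\|_2^2\ge-\int g\phi-\frac\varepsilon4\|\nabla\phi\|_2^2.$$

Let $\varepsilon\to0$. The symmetric argument with the lower obstacle completes the proof of (4.1).

For bounded $\phi\in V$, apply (4.1) to $\phi^2y\in V$. Young's inequality gives

$$\int\phi^2|\nabla y|^2\le2k\int g\phi^2+4k^2\int|\nabla\phi|^2.\tag{4.2}$$

By truncation, (4.2) holds for every $\phi\in V$.

Now let $\eta=\zeta\theta(h)$ with $\zeta\in C_c^\infty(D)$. By Lemma 4.1, $\partial_i\eta\in V\cap L^4$. Thus (4.2) shows that $|\nabla\eta||\nabla y|\in L^2$. Also $y\Delta\eta\in L^2$, since $\Delta\eta=0$ outside $G$. For $\phi\in C_c^\infty(\mathbf R^N)$,

$$\int\nabla(\eta y)\cdot\nabla\phi=\int\nabla y\cdot\nabla(\eta\phi)-\int(2\nabla\eta\cdot\nabla y+y\Delta\eta)\phi.$$

By (4.1), the right side is bounded in modulus by $C\|\phi\|_2$. So $\Delta(\eta y)\in L^2(\mathbf R^N)$, and hence $\eta y\in H^2(\mathbf R^N)$. ■

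**Lemma 4.3.** *Let $w\in U$, $u\in S(w,0)$ and $z_0\in L^2(\Omega)$. There are $c,C>0$, depending on these data, with the following property. If $r>0$, $M\ge1$ and an integer $n\ge1$ satisfy*

$$nr^4\le c,\qquad F(M)\ge CM^2n^2r^{-2},\tag{4.3}$$

*then there are $\hat w\in U$, $\hat u\in S(\hat w,0)$ and $g\in L^2(\Omega)$ with $\|g\|_2=1$ such that*

$$J_{z_0}(\hat w,\hat u)\le J_{z_0}(w,u)+CM^2r^{N-4},\qquad\int g\hat u\ge cMr^{N/2},\tag{4.4}$$

$$\Big|\int gv\Big|\le\frac rn\|\nabla v\|_2\quad\text{for all }v\in X.\tag{4.5}$$

*Proof.* All constants below are independent of $r$, $M$ and $n$. By the first condition in (4.3), we may take $r$ and $nr^4$ as small as needed.

*Step 1. Clearing a space.* Take $D$ and $h$ as in Lemma 4.2. Choose $k>0$ such that $D\cap\{h<k\}$ has positive measure, and put $\theta_j=\chi(h/k-j)$ for $j=1,2,3$. The functions

$$1-\theta_1,\qquad\theta_2u,\qquad\theta_3(\varphi-u),\qquad\theta_3(\psi-u)\tag{4.6}$$

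belong to $H^2_{\rm loc}(D)\cap L^\infty(D)$. Choose a density point of $\{h<k\}$ in $D$ that is a Lebesgue point of the squares of $\Delta\varphi$, $\Delta\psi$, $u-z_0$ and all derivatives of order at most two of the functions (4.6). Take this point as the origin, and write $B_r$ for balls centred there. The integral of each of these squares over $B_{3r}$ is at most $Cr^N$.

Let $\zeta_j=\chi(|x|/r-j)$ for $j=1,2$, and put $\xi_1=\zeta_1\theta_2$ and $\xi_2=\zeta_2\theta_3$. Then $\xi_2=1$ wherever $\xi_1\ne0$. Define

$$u'=(1-\xi_1)u,\qquad\varphi'=u'+(1-\xi_2)(\varphi-u),\qquad\psi'=u'+(1-\xi_2)(\psi-u).$$

We have $\varphi'\le u'\le\psi'$ and $\varphi'-\varphi=-\zeta_1\theta_2u-\zeta_2\theta_3(\varphi-u)$, with a similar formula for $\psi'-\psi$. Hence $w'=(\varphi',\psi')\in U$ and

$$R(w'-w)\le Cr^{N-4}.\tag{4.7}$$

Put $Z=B_r\cap\{h<2k\}$ and $Z'=\{\xi_2<1\}$. On $Z$ we have $\xi_1=1$ and $\varphi'=u'=\psi'=0$. On $Z'$ we have $\xi_1=0$, $u'=u$ and $\varphi\le\varphi'\le\psi'\le\psi$. Outside $Z'$ we have $\varphi'=\psi'$.

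*Step 2. A symmetric cutoff vanishing outside $Z$.* Let $q=\zeta_1(1-\theta_1)$, so that $0\le q\le1$ and $q=1$ on $B_r\setminus Z$. The function $1-\theta_1$ and its gradient vanish on at least half of $B_{2r}$. Two applications of Poincaré's inequality give

$$\|D^2q\|_2^2\le Cr^N,\qquad\|q\|_2^2\le Cr^{N+4}.$$

Let $\vartheta$ be the polar angle in the $(x_1,x_2)$-plane. Let $\Gamma$ be the group of the $2n$ isometries $\vartheta\mapsto\pm\vartheta+2\pi j/n$ that fix the remaining cylindrical coordinates. Put

$$q_\gamma=q\circ\gamma,\qquad\sigma=\sum_{\gamma\in\Gamma}q_\gamma^2,\qquad\hat q=1-\chi(2\sigma-1).$$

By Lemma 4.1, $\hat q\in H^2$. It is $\Gamma$-invariant, vanishes outside $B_{2r}$ and equals one on $B_r\setminus Z$. Its derivatives vanish on $\{\sigma\ge1\}$. On $\{\sigma<1\}$, the Cauchy–Schwarz inequality gives

$$|D^2\hat q|^2\le C\Big(\sum_\gamma|\nabla q_\gamma|^2\Big)^2+C\sum_\gamma|D^2q_\gamma|^2\le C\sum_\gamma\Big(\frac{|\nabla q_\gamma|^4}{q_\gamma^2}+|D^2q_\gamma|^2\Big),$$

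where the quotient is read as zero when $q_\gamma=0$. Therefore, by Lemma 4.1,

$$\|D^2\hat q\|_2^2\le Cnr^N\le Cr^{N-4},\qquad|\{\hat q\ne0\}|\le2\int\sigma\le Cnr^{N+4}.\tag{4.8}$$

Fix $\zeta_0\in C_c^\infty(B_1)$ with $0\le\zeta_0\le1$ that is independent of $\vartheta$, vanishes near $\{x_1=x_2=0\}$, and equals one on a nonempty open set $O$ invariant under rotations in $\vartheta$. Define

$$e=\zeta_0(x/r)(1-\hat q).$$

Then $e$ is $\Gamma$-invariant, $0\le e\le1$, and $e=0$ outside $Z$. By (4.8) and Poincaré's inequality for $\hat q$,

$$\|D^je\|_2^2\le Cr^{N-2j},\qquad j=0,1,2.\tag{4.9}$$

*Step 3. An oscillating state.* We use the idea of symmetric criticality [18]. Put $w''=(-Me,Me)$ and

$$\Pi v=\frac1{2n}\sum_{\gamma\in\Gamma}(\det\gamma)\,v\circ\gamma.$$

The operator $\Pi$ is an orthogonal projection in both $L^2(B_r)$ and $H_0^1(B_r)$, and it maps $K(w'')$ into itself. The elements of $K(w'')$ are uniformly bounded. So, by the direct method, the functional

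$$I(v)=\int\big(\tfrac12|\nabla v|^2-F(v)\big)$$

has a minimizer $y$ on $\{v\in K(w''):\Pi v=v\}$. As $f$ is odd, $\Pi f(y)=f(y)$. Thus $I'(y)(v-y)=I'(y)(\Pi v-y)\ge0$ for all $v\in K(w'')$, that is, $y\in S(w'',0)$.

Compare $y$ with $v_0=Me\max\{-1,\min\{1,2\sin n\vartheta\}\}$. We have $\Pi v_0=v_0$ and $\|\nabla v_0\|_2^2\le CM^2n^2r^{N-2}$. By (4.8), the set $\{|v_0|=M\}$ has measure at least

$$\tfrac23|O|r^N-Cnr^{N+4}\ge\tfrac12|O|r^N.$$

If the constant $C$ in (4.3) is large enough, the convexity and evenness of $F$ yield

$$\frac{F(M)}M\int|y|\ge\int F(y)\ge-I(y)\ge-I(v_0)\ge\tfrac14|O|F(M)r^N.$$

Hence $\|y\|_2\ge cMr^{N/2}$. Put $g=y/\|y\|_2$.

For $v\in X$, the function $\Pi v$ on $B_r$ is odd and $2\pi/n$-periodic in $\vartheta$. By Wirtinger's inequality,

$$\Big|\int gv\Big|=\Big|\int_{B_r}g\,\Pi v\Big|\le\frac1n\|\partial_\vartheta\Pi v\|_{L^2(B_r)}\le\frac rn\|\nabla v\|_2.$$

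This proves (4.5).

*Step 4. Gluing.* Put $\hat w=w'+w''$ and $\hat u=u'+y\in K(\hat w)$. Then $\hat u=y$ on $Z$ and $\hat u=u$ on $Z'$.

Let $v\in K(\hat w)$ be an admissible test function and put $\phi=v-\hat u$. This function vanishes outside $Z\cup Z'$, and $|\phi|\le2M$ wherever $\xi_1\ne0$. Hence both

$$\phi_1=\xi_1\phi=\phi1_Z\qquad\text{and}\qquad\phi_2=\phi-\phi_1=\phi1_{Z'}$$

belong to $X$. Moreover, $y+\phi_1\in K(w'')$, $u+\phi_2\in K(w)$ and $f(u)\phi_2\in L^1$. Adding the inequalities for $y$ and $u$ with these test functions gives (1.1) for $\hat u$ and $v$. So $\hat u\in S(\hat w,0)$.

Finally, $\int g\hat u=\|y\|_2\ge cMr^{N/2}$. The pairs $(\hat w,\hat u)$ and $(w,u)$ agree outside $B_{3r}$, and $|\hat u-u|\le CM$. By (4.7), (4.9) and the choice of the origin, the contribution of $B_{3r}$ to $J_{z_0}(\hat w,\hat u)$ is at most $CM^2r^{N-4}$. This proves (4.4). ■

**Theorem 4.1.** *Let $\Omega\subset\mathbf R^N$ be a bounded $C^{1,1}$ domain with $N\ge9$, and let $p=2$, $a(x,\xi)=\xi$ and $\tau=0$. Let $f:\mathbf R\to\mathbf R$ be odd, continuous and nondecreasing, with*

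$$\limsup_{t\to+\infty}\frac{f(t)}{t^{(N+8)/(N-8)}}=+\infty.\tag{4.10}$$

*Then the set of targets for which (1.2) has an optimal control is meagre in $L^2(\Omega)$. In particular, this holds for $f(t)=|t|^{s-2}t$ with $s>2N/(N-8)$.*

*Proof.* For $j\in\mathbf N$, let $\mathcal Z_j$ be the set of targets that have an optimal pair $(w,u)$ with $\|\nabla u\|_2\le j$. It suffices to show that each $\mathcal Z_j$ is nowhere dense.

Suppose not. Then there are $z_0\in\mathcal Z_j$ and $\delta>0$ such that the closure of $\mathcal Z_j$ contains the closed ball of radius $\delta$ about $z_0$. Let $(w,u)$ be optimal for $z_0$, and let $c,C$ be the corresponding constants of Lemma 4.3. Fix

$$0<\varepsilon<\frac{c\delta}{C+\delta j}.$$

For large $M$, define $r$ and $n$ by

$$M=\varepsilon r^{4-N/2},\qquad n=\lceil\varepsilon^{-2}r^{-3}\rceil.$$

As $M\to\infty$, we have $r\to0$, $nr^4\to0$ and

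$$M^2n^2r^{-2}=O(r^{-N})=O\big(M^{2N/(N-8)}\big).$$

Since $F(2t)\ge tf(t)$, condition (4.10) allows us to fix $M\ge1$ so that (4.3) holds. Let $\hat w$, $\hat u$ and $g$ be given by Lemma 4.3.

Choose $z_i\in\mathcal Z_j$ with $z_i\to z_0+\delta g$, and let $(w_i,u_i)$ be optimal for $z_i$ with $\|\nabla u_i\|_2\le j$. Optimality for $z_0$ and for $z_i$ gives

$$J_{z_0}(w,u)\le J_{z_0}(w_i,u_i)\le J_{z_0}(\hat w,\hat u)+\int(z_i-z_0)(u_i-\hat u).$$

The sequence $u_i$ is bounded in $L^2(\Omega)$. Letting $i\to\infty$ and using (4.4) and (4.5), we obtain

$$c\delta Mr^{N/2}\le CM^2r^{N-4}+\delta j\,\frac rn.$$

Hence $c\delta\varepsilon r^4\le(C+\delta j)\varepsilon^2r^4$, which contradicts the choice of $\varepsilon$. ■

**Remark 4.1.** Perturbing the target is a classical way of obtaining *existence* in nonconvex problems over closed sets (see Edelstein [19] and Baranger [20]). In Theorem 4.1 it has the opposite effect. There is no conflict, because Step 1 of the proof of Theorem 3.1 shows that the set of admissible pairs is not closed in $W_1\times W_1\times L^2(\Omega)$.

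**Remark 4.2.** Let $p=2$, $N\ge5$ and $f(t)=|t|^{s-2}t$. When $\tau$ ranges over the class used in [9], Corollary 3.1 gives the exact range $s\le2N/(N-4)$. For the single choice $\tau=0$, existence holds in that range, and it fails for generic targets when $N\ge9$ and $s>2N/(N-8)$. The remaining exponents for $\tau=0$ are not settled here.
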